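# Small coresets without symmetry: DPPs, local oscillation, and optimal concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** A determinantal point process (DPP) can yield smaller coresets than independent sampling, because its linear statistics can have small variance. Bardenet, Ghosh, Simon-Onfroy and Tran turned such variance bounds into coreset guarantees, for Hermitian kernels and in a range of accuracies limited by the sup norm of the queries. Their inequality for non-symmetric kernels has a polynomially shorter range, and gives no information once the variance reduction is strong. We prove a Bernstein inequality with the exact variance for *arbitrary kernels and all deviations*. The price of asymmetry is the operator norm of the kernel times a logarithm, and we show that *this product is optimal* up to a constant. The inequality is also *local*: the sup norm is replaced by the increments of the test function along the kernel. To our knowledge this is new even for Hermitian kernels, where we obtain it in a sharp Bennett form. We deduce dimension-free bounds for vector-valued statistics, and a coreset theorem for all kernels and all accuracies.

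## 1. Introduction

Consider a data set $\mathcal X$ of $n$ points and a bounded family $\mathcal F$ of nonnegative functions on it, the *queries*. Training a model often amounts to minimizing the loss
$$L(f)=\sum_{x\in\mathcal X}f(x),\qquad f\in\mathcal F .$$

**Example 1 (clustering and regression).** In $k$-means, $f(x)$ is the squared distance from $x$ to the nearest of $k$ centers. In linear regression, $f(x)$ is a squared residual, and the queries span a finite-dimensional space.

A *coreset* is a small weighted subset of $\mathcal X$ whose loss approximates $L$ within a factor $1\pm\varepsilon$ on all of $\mathcal F$. Independent sampling gives coresets of size $m$ of order $\varepsilon^{-2}$. Tremblay, Barthelmé and Amblard [17] proposed sampling from a DPP instead. Bardenet, Ghosh, Simon-Onfroy and Tran [2], extending an inequality of Breuer and Duits [3], showed that a variance of order $m^{-1-\delta}$ leads to coresets of size about $\varepsilon^{-2/(1+\delta)}$. Later work has supplied further kernels and applications [5, 12, 16], relying on [2] to pass from variance to uniform approximation.

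The main coreset theorem of [2] needs a Hermitian kernel, and it holds only for $\varepsilon$ below a threshold set by the sup norm. Non-symmetric kernels are of interest in machine learning [9], but they allow positive correlations, so the tools of negative dependence do not apply. For them, [2, Theorem 2] stops short of one standard deviation as soon as $\delta>1/3$.

In this paper we determine what asymmetry costs. For any kernel $K$, a linear statistic of variance $\sigma^2$ has tails at most
$$2\exp\Big(-\frac{\varepsilon^2}{2(\sigma^2+\beta\varepsilon)}\Big),\qquad \beta=O\Big(b\,\max(1,\|K\|_{\rm op})\,\log\frac{eW}{\sigma^2}\Big).$$
Here $b$ is a local oscillation of the test function, at most twice its sup norm. The quantity $W$ is the variance computed without cancellations, and it equals $\sigma^2$ for Hermitian $K$. This replaces the polynomial loss of [2] by its logarithm, and a matching example shows that no further improvement is possible. The resulting coreset theorem has no symmetry assumption and no restriction on $\varepsilon$.

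The proof combines a determinant identity with an argument about zero-free moment generating functions. That argument builds on the reflection method of Michelen and Sahasrabudhe [13]; see also [8, 11]. Dinh, Ghosh, Tran and Tran [6] used the method on a disc to prove central limit theorems with a logarithmic loss. The commutator norm that enters $W$ goes back to [3], whose approach was adapted to a particular non-Hermitian kernel in [7].

Section 2 fixes notation, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2. Background

### 2.1. Determinantal point processes.

Let $\mu$ be a $\sigma$-finite measure on a Polish space $\mathcal X$, and let $K$ be a trace class operator on $L^2(\mu)$ with kernel $K(x,y)$. We identify functions with multiplication operators. A random finite set $\mathcal S\subset\mathcal X$ is a DPP with kernel $K$ if
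$$\mathbb E\prod_{x\in\mathcal S}g(x)=\det\big(I+(g-1)K\big)\tag{2.1}$$
for all bounded measurable $g:\mathcal X\to\mathbb C$. This is the generating function form of the usual definition [15]. On a finite set with counting measure, it says that $\mathbb P(T\subset\mathcal S)=\det K_T$ for all $T$. Locally trace class kernels are covered by restriction to a compact set supporting the test function. A Hermitian kernel necessarily satisfies $0\preceq K\preceq I$ [15].

We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_*$ for the operator, Hilbert–Schmidt and nuclear norms, and put $\kappa=\max(1,\|K\|_{\rm op})$. For a bounded real test function $\varphi$, set
$$\Lambda(\varphi)=\sum_{x\in\mathcal S}\varphi(x),\quad \bar\Lambda(\varphi)=\Lambda(\varphi)-\mathbb E\Lambda(\varphi),\quad \sigma^2(\varphi)=\operatorname{Var}\Lambda(\varphi),\quad \Psi(\varphi)=\log\mathbb Ee^{\bar\Lambda(\varphi)}.$$

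### 2.2. Absolute variance and local oscillation.

Let $R=K-K^2$, with singular value decomposition $\sum_js_ju_jv_j^*$, and let $r=\frac12\sum_js_j(|u_j|^2+|v_j|^2)$. Then $\int r\,d\mu=\|R\|_*$, and for bounded functions $p,q$,
$$\|pRq\|_*\le\sum_js_j\|pu_j\|\,\|qv_j\|\le\int\max(|p|,|q|)^2\,r\,d\mu.\tag{2.2}$$

Adjoin to $\mathcal X$ a point $\partial$ at which all test functions vanish. Let $J$ be the measure equal to $\frac12|K(x,y)|^2d\mu(x)d\mu(y)$ on $\mathcal X^2$, and to $r(x)d\mu(x)$ on $\mathcal X\times\{\partial\}$. Write $\nabla\varphi(x,y)=\varphi(x)-\varphi(y)$.

**Definition 1.** The *absolute variance* and the *local oscillation* of $\varphi$ are
$$W(\varphi)=\int|\nabla\varphi|^2dJ,\qquad b(\varphi)=\|\nabla\varphi\|_{L^\infty(J)}.$$

If $K^2=K$, then $b(\varphi)$ only involves pairs with $K(x,y)\ne0$. Expanding (2.1) to second order gives
$$\sigma^2(\varphi)=\frac12\iint|\nabla\varphi|^2K(x,y)K(y,x)\,d\mu(x) d\mu(y)+\operatorname{Tr}(\varphi R\varphi).$$
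Hence $\sigma^2\le W$, with equality for Hermitian $K$. Since $\|K\|_{\rm HS}^2\le\kappa\|K\|_*$ and $\|R\|_*\le2\kappa\|K\|_*$, we always have
$$b(\varphi)\le2\|\varphi\|_\infty,\qquad W(\varphi)\le4\kappa\|K\|_*\|\varphi\|_\infty^2.\tag{2.3}$$

### 2.3. Coresets and linear statistics.

Let $|\mathcal X|=n$ and $m=\mathbb E|\mathcal S|$, and assume $K(x,x)>0$ for all $x$. Put
$$L_{\mathcal S}(f)=\sum_{x\in\mathcal S}\frac{f(x)}{K(x,x)},\qquad\varphi_f(x)=\frac{f(x)}{nK(x,x)},$$
so that $(L_{\mathcal S}(f)-L(f))/n=\bar\Lambda(\varphi_f)$. The probability that $\mathcal S$ fails as a multiplicative coreset is
$$\mathrm{Fail}(\varepsilon)=\mathbb P\Big(\exists f\in\mathcal F:\Big|\frac{L_{\mathcal S}(f)}{L(f)}-1\Big|\ge\varepsilon\Big).$$

## 3. Theoretical results

We state the concentration inequalities first, and then their consequences for coresets.

### 3.1. Concentration inequalities for linear statistics.

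**Theorem 1 (Arbitrary kernels).** *Let $\mathcal S$ be any DPP, let $\varphi$ be bounded and real, and let $v>0$ satisfy $v\ge\sigma^2(\varphi)$. Put*
$$\beta=50\,\kappa\,b(\varphi)\Big(6+\log_+\frac{W(\varphi)}v\Big).$$
*Then $\Psi(t\varphi)\le\dfrac{vt^2}{2(1-\beta|t|)}$ whenever $\beta|t|<1$, and*
$$\mathbb P\big(|\bar\Lambda(\varphi)|\ge\varepsilon\big)\le2\exp\Big(-\frac{\varepsilon^2}{2(v+\beta\varepsilon)}\Big)\qquad\text{for all }\varepsilon>0.\tag{3.1}$$

**Remark 1.1.** Let $Q=\kappa\|K\|_*\|\varphi\|_\infty^2/\sigma^2$. The bound $2e^{-\varepsilon^2/4\sigma^2}$ is proved in [2, Theorem 2] in the first range below. By (2.3), Theorem 1 gives it in the second:
$$\varepsilon\le\frac{\sigma^2}{40\,\kappa\|\varphi\|_\infty\,Q},\qquad\qquad\varepsilon\le\frac{\sigma^2}{100\,\kappa\|\varphi\|_\infty\,(6+\log4Q)}.$$
Variance reduction is precisely the regime in which $Q$ is large.

**Remark 1.2.** If $\mathcal X$ is finite and $\|2K-I\|_{\rm op}\le1$, one may also take $\beta=6\|\varphi\|_\infty$; see Section 5.1. This covers the kernels $\mathbf L(I+\mathbf L)^{-1}$ with $\mathbf L+\mathbf L^*\succeq0$ used in [9].

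In general, the norm and the logarithm are both needed, and they do multiply.

**Theorem 2 (Optimality).** *For every $A\ge1$ there is $\lambda\in(0,1/2]$ with the following property. For all $\kappa_0\ge1$ and $Q\ge\lambda^{-4}$, there is a DPP on a finite set with $\kappa\le\kappa_0$, for which $\varphi\equiv1$ has $b=1$ and $W\le Q\sigma^2$, and such that any $\beta\ge0$ with*
$$\mathbb P\big(|\bar\Lambda(\varphi)|\ge\varepsilon\big)\le A\exp\Big(-\frac{\varepsilon^2}{A(\sigma^2+\beta\varepsilon)}\Big)\quad\text{for all }\varepsilon>0$$
*satisfies $\beta\ge\lambda\,\kappa_0\log Q$.*

For Hermitian kernels we obtain sharp constants, and a bound that uses the decay of $K$ even when $K$ has full support.

**Theorem 3 (Hermitian kernels).** *Let $K$ be Hermitian and $\varphi$ bounded and real, with $b=b(\varphi)$. Then, for all $t\in\mathbb R$,*
$$\Psi(t\varphi)\le\sigma^2(\varphi)\,\frac{e^{b|t|}-1-b|t|}{b^2},\qquad\qquad\Psi(\varphi)\le2\int(\cosh\nabla\varphi-1)\,dJ,$$
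*where the first bound is read as $0$ if $b=0$. In particular, (3.1) holds with $\beta=b/3$.*

The first bound is attained in the limit by $K=I/n$ on $n$ points, with $\varphi\equiv1$ and $t\geq0$.

We next consider vector-valued statistics. Here $|\cdot|$ is the Euclidean norm, which we also use in $b(\Phi)$ and $\|\Phi\|_\infty$.

**Theorem 4 (Vector-valued statistics).** *Let $\Phi:\mathcal X\to\mathbb R^p$ be bounded, let $\Sigma$ be the covariance matrix of $\Lambda(\Phi)$, and let $t>0$. If $K$ is Hermitian, then with probability at least $1-e^{-t}$,*
$$|\bar\Lambda(\Phi)|\le2\sqrt{\operatorname{Tr}\Sigma}+\sqrt{8\|\Sigma\|_{\rm op}t}+b(\Phi)\,(t+\tfrac12).$$
*For arbitrary $K$, put $\Gamma=6+\log_+(4\kappa\|K\|_*)$. Then with probability at least $1-e^{-t}$,*
$$|\bar\Lambda(\Phi)|\le7\sqrt{\operatorname{Tr}\Sigma}+4\sqrt{\|\Sigma\|_{\rm op}t}+800\,\kappa\,\Gamma\,\|\Phi\|_\infty(t+3\Gamma).$$

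**Remark 4.1.** The bound of [2, Theorem 3] is of order $\sqrt{(t+\log2p)\operatorname{Tr}\Sigma}$, for Hermitian $K$ and restricted $t$. In Theorem 4 the dimension is absent, and $t$ multiplies only the largest eigenvalue of $\Sigma$.

### 3.2. Coresets from arbitrary DPPs.

We use the assumptions of [2] on the queries.

- **(A.1)** The span of $\mathcal F$ has dimension $D$.
- **(A.2)** $\mathcal F=\{f_\theta:\theta\in\Theta\}$, where $\Theta$ lies in a ball of radius $R_\Theta$ in $\mathbb R^D$.
- **(A.3)** $\|f_\theta-f_{\theta'}\|_\infty\le\ell|\theta-\theta'|$ on $\Theta$, for some $\ell>0$.
- **(A.4)** $L(f)\ge cn$ on $\mathcal F$, for some $c>0$.

**Theorem 5.** *Let $\mathcal S$ be any DPP on the data set whose kernel has positive diagonal, and assume (A.4). Let $V>0$, $W_{\mathcal F}$ and $b_{\mathcal F}$ be upper bounds for $\sigma^2(\varphi_f)$, $W(\varphi_f)$ and $b(\varphi_f)$ on $\mathcal F$. Put*
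$$\beta=50\kappa b_{\mathcal F}\big(6+\log_+(W_{\mathcal F}/V)\big),$$
*or $\beta=b_{\mathcal F}/3$ if $K$ is Hermitian. Under (A.1), for all $\varepsilon>0$,*
$$\mathrm{Fail}(\varepsilon)\le2\exp\Big(2D-\frac{c^2\varepsilon^2}{8V+4\beta c\varepsilon}\Big).$$
*Under (A.2) and (A.3), for all $\varepsilon,B>0$,*
$$\mathrm{Fail}(\varepsilon)\le2\Big(1+\frac{4(B+1)\ell R_\Theta}{c\varepsilon}\Big)^D\exp\Big(-\frac{c^2\varepsilon^2}{8V+4\beta c\varepsilon}\Big)+\mathbb P\big(L_{\mathcal S}(1)>Bn\big).$$

**Remark 5.1.** In [2, Theorem 4] the kernel is Hermitian, $K(x,x)\ge c'm/n$, and $\varepsilon=O(mV)$. Its parametric case also assumes $|\mathcal S|=O(m)$ almost surely, which makes our last term vanish for a constant $B$. It suffices instead that $\|K\|_*=O(m)$. Indeed $\mathbb Ee^{|\mathcal S|}\le e^{(e-1)\|K\|_*}$ by (2.1), so the last term is then at most $e^{-m}$ for a constant $B$.

**Remark 5.2.** Suppose that the queries are uniformly bounded, $K(x,x)\ge c'm/n$, $\kappa=O(1)$, $\|K\|_*=O(m)$, and $V\asymp m^{-1-\delta}$ with $0<\delta\le1$. Then $\beta=O(m^{-1}\log m)$ by (2.3). So for every $\alpha<(1+\delta)/2$, the probability $\mathrm{Fail}(m^{-\alpha})$ decays exponentially in a power of $m$, as in the Hermitian case. The non-symmetric inequality of [2] requires $\varepsilon=O(m^{-2\delta})$, which is $o(\sqrt V)$ when $\delta>1/3$. The order $m^{-1}\log m$ of $\beta$ cannot be improved for this class of kernels; see Section 5.2.

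**Remark 5.3.** Suppose that each query is $x\mapsto\langle w,\Phi_0(x)\rangle$ with $|w|\le1$, as in the unit ball of a reproducing kernel Hilbert space. Then $\sup_f|\bar\Lambda(\varphi_f)|\le|\bar\Lambda(\Phi)|$ for $\Phi(x)=\Phi_0(x)/(nK(x,x))$. Theorem 4 thus gives a coreset guarantee with no dependence on $D$.

### 3.3. Application: kernels of short range.

The next result shows what is gained from the local oscillation.

**Theorem 6.** *Let the data lie in a metric space. Let $K=K^2$ be a DPP kernel of rank $m$ with constant diagonal, not necessarily Hermitian, such that $K(x,y)=0$ whenever $x$ and $y$ are at distance more than $\eta>0$. If the queries are $1$-Lipschitz and satisfy (A.1) and (A.4), then for all $\varepsilon>0$,*
$$\mathrm{Fail}(\varepsilon)\le2\exp\Big(2D-\frac{c^2m\,\varepsilon^2}{1204\,\kappa^2\eta^2}\Big).$$

**Remark 6.1.** For $\kappa=O(1)$ and $\eta\asymp m^{-1/d}$, the exponent is of order $\varepsilon^2m^{1+2/d}$ at every accuracy. The variance rate $m^{-1-2/d}$ is known for stratified sampling [10] and for wavelet kernels [16]. At this rate, [2, Theorem 4] reaches only exponents $O(m^{1-2/d})$, which stay bounded for $d\le2$. A Bernstein inequality with scale $\|\varphi_f\|_\infty\ge c/m$ has exponent $O(m\varepsilon)$, so it cannot certify accuracy $o(1/m)$. For $d=1$, Theorem 6 certifies accuracy of order $m^{-3/2}$.

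**Remark 6.2.** The kernel need not split into independent blocks. For example, cut data on a circle into $m\ge3$ arcs $C_j$, each with the same even number of points. Let $\chi_j$ be supported on $C_j$, with values $\pm1$ there and sum zero. The functions $1_{C_j}+\chi_{j+1}$, with indices modulo $m$, are orthogonal. The projection onto their span has constant diagonal and a range of two arcs.

## 4. Discussion

### 4.1. Limitations.

Our results convert a variance bound into a coreset guarantee. They do not construct new samplers, and we report no experiments. The constants in Theorems 1, 4, 5 and 6 are not optimized. For a kernel with full support, $b$ is no smaller than the global oscillation, and only the second bound of Theorem 3 retains the local gain.

### 4.2. Future work.

We do not know whether the term of order $\Gamma^2$ in Theorem 4 is necessary. It would also be useful to extend Theorem 4, with the exact variance, from Euclidean norms to arbitrary norms.

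## 5. Appendix

We use two standard facts. First, for a trace class operator $E$,
$$\log|\det(I+E)|\le\operatorname{Re}\operatorname{Tr}E+\tfrac12\|E\|_{\rm HS}^2.\tag{5.1}$$
This follows by applying $\log x\le x-1$ to the eigenvalues of $(I+E)^*(I+E)$. Second, by Carathéodory's inequality, if $\sum_{k\ge1}c_kz^k$ has real part at most $H$ on $|z|<\rho$, then $|c_k|\le2H\rho^{-k}$.

For a fixed $\varphi$, write $X=\bar\Lambda(\varphi)$, $M(z)=\mathbb Ee^{zX}$ and $\psi=\log M$, with $\psi(0)=0$. The function $M$ is entire, and
$$|M(x+iy)|\le M(x),\qquad M(x)\ge1\qquad(x,y\in\mathbb R).\tag{5.2}$$
If $b=0$, then $W=0$ and $X=0$ almost surely. We therefore assume $b>0$.

### 5.1. Proof of Theorem 1

The first lemma controls $\psi$ in terms of $W$.

**Lemma 1.** *Let $\rho=1/(5\kappa b)$. Then $M$ has no zero in $|z|\le\rho$, and $|\psi''(z)|\le80W$ for $|z|\le\rho/2$.*

*Proof.* Let $g=e^{z\varphi}$, $p=g-1$ and $q=g^{-1}-1$. By (2.1), and since the means cancel,
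$$M(z)M(-z)=\det\big[(I+pK)(I+Kq)\big].$$
Expanding the product and using $K^2=K-R$, we obtain
$$M(z)M(-z)=\det(I+E_1-E_2),\qquad E_1=gKg^{-1}-K,\quad E_2=pRq.\tag{5.3}$$

The entire operator-valued function $G(z)=gKg^{-1}$ has kernel $K(x,y)e^{z\nabla\varphi}$. Hence $\|G(z)\|_{\rm op}\le e^{b|\operatorname{Re}z|}\|K\|_{\rm HS}$. On the imaginary axis $g$ is unitary, so $\|G(z)\|_{\rm op}\le\kappa$ there. The Phragmén–Lindelöf principle, applied to the bounded matrix coefficients of $e^{\mp bz}G(z)$ on the half-planes $\pm\operatorname{Re}z\ge0$, gives
$$\|G(z)\|_{\rm op}\le\kappa e^{b|\operatorname{Re}z|}.$$
Since $E_1$ vanishes at $z=0$, the Schwarz lemma on $|z|\le1/b$ yields
$$\|E_1\|_{\rm op}\le(e+1)\kappa b|z|\le\tfrac34\qquad(|z|\le\rho).$$

For $|w|\le1/5$ we have $|e^w-1|^2\le\frac54|w|^2$. The singular vectors of $R$ are supported on $\{r>0\}$, where $|\varphi|\le b$ almost everywhere. As $\|R\|_{\rm op}\le2\kappa^2$, it follows that
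$$\|E_2\|_{\rm op}\le\tfrac54\rho^2b^2\cdot2\kappa^2=\tfrac1{10}\qquad(|z|\le\rho).$$
Thus $I+E_1-E_2$ is invertible, and $M(z)\ne0$ by (5.3).

Split $W=W_1+W_2$ into the contributions of $\mathcal X^2$ and of $\mathcal X\times\{\partial\}$. For $|z|\le\rho$, the formula for the kernel of $E_1$ and (2.2) give
$$\|E_1\|_{\rm HS}^2\le\tfrac52\rho^2W_1,\qquad\|E_2\|_*\le\tfrac54\rho^2W_2,\qquad\|E_2\|_{\rm HS}^2\le\tfrac1{10}\|E_2\|_*.$$
Also $\operatorname{Tr}E_1=0$. For real $|t|\le\rho$, (5.1)–(5.3) therefore imply
$$\psi(t)\le\psi(t)+\psi(-t)\le\|E_2\|_*+\|E_1\|_{\rm HS}^2+\|E_2\|_{\rm HS}^2\le\tfrac52\rho^2W.$$
By (5.2), the same bound holds for $\operatorname{Re}\psi$ on the whole disc. The Taylor coefficients of $\psi$ then satisfy $|c_k|\le5W\rho^{2-k}$. For $|z|\le\rho/2$ we conclude that
$$|\psi''(z)|\le5W\sum_{k\ge2}k(k-1)2^{2-k}=80W.\qquad\square$$

The second lemma passes from $W$ to the exact variance. Its first step is a version of the reflection argument of [13, Lemma 4.1] and [6]. Its second step is Rogosinski's coefficient estimate [14].

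**Lemma 2.** *Let $0<h\le T$. Suppose that $M\ne0$ and $|\psi''|\le B$ on the rectangle $|\operatorname{Re}z|\le T$, $|\operatorname{Im}z|\le2h$. If $v\ge\max(\sigma^2,4Be^{-T/h})$, then*
$$\psi(t)\le\frac{vt^2}{2(1-4|t|/h)}\qquad\text{for real }|t|<h/4.$$

*Proof.* Let $u=\operatorname{Re}\psi$ and $q=\operatorname{Im}\psi'=-\partial_yu$. Since $q$ vanishes on the real axis, $|q(x+iy)|\le B|y|$. Fix $a\in(0,h]$. On $[-T,T]\times[0,a]$ consider the harmonic functions
$$G(x,s)=u\big(x+i(a-s)\big)-u\big(x+i(a+s)\big)=\int_{a-s}^{a+s}q(x+iy)\,dy,$$
$$H(x,s)=\frac{2Bah}{\sin1}\,\frac{\cosh(x/h)}{\cosh(T/h)}\,\sin(s/h).$$
Both vanish at $s=0$. At $s=a$, we have $H\ge0$, and $G\ge0$ by (5.2). At $x=\pm T$, we have $G\ge-2Bas$, and $H\ge2Bas$ by concavity of the sine on $[0,1]$.

By the minimum principle, $G+H\ge0$ throughout, so $\partial_s(G+H)(x,0)\ge0$. For $|x|\le h$ this gives
$$q(x+ia)\ge-\frac{Ba\cosh1}{\sin1\,\cosh(T/h)}\ge-4Be^{-T/h}a\ge-va.$$

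Hence $F(z)=\psi'(z)+vz=\sum_{j\ge1}a_jz^j$ has nonnegative imaginary part on the upper half of the circle $|z|=h$. Its coefficients are real, and $a_1=\sigma^2+v\le2v$. From
$$a_jh^j=\frac2\pi\int_0^\pi\operatorname{Im}F(he^{i\theta})\sin(j\theta)\,d\theta$$
and $|\sin j\theta|\le j\sin\theta$, we get $|a_j|h^j\le ja_1h\le2jvh$. With $\xi=|t|/h<1/4$,
$$\psi(t)=\frac{\sigma^2t^2}2+\sum_{j\ge2}\frac{a_jt^{j+1}}{j+1}\le vt^2\Big(\frac12+\frac{2\xi}{1-\xi}\Big)\le\frac{vt^2}{2(1-4\xi)}.\qquad\square$$

*Proof of Theorem 1.* Take $T=2\rho/5$ and $h=T/(6+\log_+(W/v))$. The rectangle of Lemma 2 lies in $|z|\le\rho/2$, so Lemma 1 allows $B=80W$. Then
$$4Be^{-T/h}\le320e^{-6}v\le v,\qquad 4/h=\beta.$$
Lemma 2 gives the bound on $\Psi$. Markov's inequality for $e^{\pm tX}$, with $t=\varepsilon/(v+\beta\varepsilon)$, gives (3.1). $\square$

*Proof of Remark 1.2.* In the strip $|\operatorname{Im}z|\,\|\varphi\|_\infty<\pi/2$, the function $g=e^{z\varphi}$ has positive real part, so $|g-1|<|g+1|$. Hence
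$$I+(g-1)K=\frac{g+1}2\Big(I+\frac{g-1}{g+1}(2K-I)\Big)$$
is invertible, and $M\ne0$ in the strip. This half-plane property is known; see [1].

For real $x$, we have $\operatorname{Re}\psi(x+w)-\psi(x)\le|w|\,\|X\|_\infty$. Carathéodory's inequality on discs centered at real points then bounds $\psi''$ on the smaller strip $|\operatorname{Im}z|\le2h$, where $h=2/(3\|\varphi\|_\infty)$. Apply Lemma 2 with $T$ large. $\square$

### 5.2. Proof of Theorem 2

Choose $\lambda\le1/2$ so small that $Ae^{-1/(8A\lambda)}<\lambda/4$. Put $a=\kappa_0/(1+\kappa_0)$ and $k=\lfloor\kappa_0\log Q\rfloor$. Since $\log Q\ge2$, we have $k\ge2$ and $k\ge\frac12\kappa_0\log Q\ge\kappa_0$. Since $\frac1{2\kappa_0}\le\log\frac1a\le\frac1{\kappa_0}$, we also have
$$Q^{-1}\le a^k\le Q^{-1/4}\le\lambda.$$

Let $U$ be the cyclic shift on $k$ points, with one sign changed if necessary so that $\det U=1$. Set $K_0=aU(I+aU)^{-1}$. Then $\|K_0\|_{\rm op}\le a/(1-a)=\kappa_0$. All nonempty proper principal minors of $U$ vanish, so
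$$\det\big(I+(g-1)K_0\big)=\frac{\det(I+agU)}{\det(I+aU)}=\frac{1+a^k\prod_xg(x)}{1+a^k}.$$
Thus $K_0$ defines a DPP that contains all $k$ points with probability $p=a^k/(1+a^k)$, and is otherwise empty.

Since $(-U)^k=-I$, we have $(I+aU)^{-1}=(1+a^k)^{-1}\sum_{j=0}^{k-1}(-aU)^j$. The summands have disjoint supports. For $\varphi\equiv1$ it follows that $b=1$ and
$$W=\|aU(I+aU)^{-2}\|_*\le a\|(I+aU)^{-1}\|_{\rm HS}^2\le\frac{ak}{(1-a^2)(1+a^k)^2}\le\frac{\kappa_0k}{(1+a^k)^2}.$$
As $\sigma^2=k^2a^k/(1+a^k)^2$, we get $W/\sigma^2\le\kappa_0/(ka^k)\le Q$.

Now let $K$ be the direct sum of $N=\lfloor\lambda/p\rfloor$ copies of $K_0$, so that $\lambda/2\le Np\le\lambda$. This leaves $\kappa$, $b$ and $W/\sigma^2$ unchanged. The statistic $|\mathcal S|$ is $k$ times a binomial variable. Its mean is at most $k/2$ and its variance is at most $\lambda k^2$. Hence
$$\mathbb P\big(|\bar\Lambda(1)|\ge k/2\big)\ge1-(1-p)^N\ge1-e^{-\lambda/2}\ge\lambda/4.$$
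If $\beta\le2\lambda k$, the assumed inequality at $\varepsilon=k/2$ bounds this probability by $Ae^{-1/(8A\lambda)}$, a contradiction. So $\beta>2\lambda k\ge\lambda\kappa_0\log Q$. $\square$

For the last claim of Remark 5.2, take $\kappa_0=1$, so that $1/p=2^k+1$. Add $Nk$ blocks of size $1/p$ with all entries equal to $p$. Each contributes exactly one point, so the law of $\bar\Lambda(1)$ is unchanged. The new kernel has constant diagonal, $\kappa=1$, $m=Nk(1+p)$, $\|K\|_*\le2m$ and $\log m\le2k$. The query $f\equiv1$ has $\varphi_f=1/m$, so it requires $\beta>2\lambda k/m\ge\lambda m^{-1}\log m$.

### 5.3. Proof of Theorem 3

Consider the isometry $U=(\sqrt K,\sqrt{I-K})^\top$ from $L^2(\mu)$ into $L^2(\mu)\oplus L^2(\mu)$, and put
$$P=UU^*=\begin{pmatrix}K&\sqrt R\\\sqrt R&I-K\end{pmatrix},\qquad F=\begin{pmatrix}\varphi&0\\0&0\end{pmatrix}.$$
For real $t$, the operator $A(t)=U^*e^{tF}U=I+\sqrt K(e^{t\varphi}-1)\sqrt K$ is positive and invertible, and $\det A(t)=\mathbb Ee^{t\Lambda(\varphi)}$. Let $U_t=e^{tF/2}UA(t)^{-1/2}$, which is an isometry, and let $P_t=U_tU_t^*$. Differentiating $\log\det A(t)$ twice,
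$$\psi''(t)=\operatorname{Tr}(A^{-1}A'')-\operatorname{Tr}\big((A^{-1}A')^2\big)=\|FU_t\|_{\rm HS}^2-\|U_t^*FU_t\|_{\rm HS}^2=\|(I-P_t)FP_t\|_{\rm HS}^2.$$

The idempotent $Q_t=e^{tF/2}Pe^{-tF/2}$ has the same range as $P_t$. Therefore $Q_tP_t=P_t$ and $(I-P_t)Q_t=0$, and so
$$(I-P_t)FP_t=(I-P_t)C_tP_t,\qquad C_t=[F,Q_t]=e^{tF/2}[F,P]e^{-tF/2}.$$
The upper left block of $C_t$ has kernel $\nabla\varphi\,e^{t\nabla\varphi/2}K(x,y)$. The off-diagonal blocks are $\varphi e^{t\varphi/2}\sqrt R$ and $-\sqrt R\,\varphi e^{-t\varphi/2}$, and the last block is zero. With $u=\nabla\varphi$ and $C^\pm=\frac12(C_t\pm C_{-t})$, this gives
$$\|C^+\|_{\rm HS}^2=2\int u^2\cosh^2(tu/2)\,dJ,\qquad\|C^-\|_{\rm HS}^2=2\int u^2\sinh^2(tu/2)\,dJ.$$

Since $C_t^*=-C_{-t}$, we have $(C^\pm)^*=\mp C^\pm$. The two off-diagonal blocks of $C^\pm$ relative to $P_t$ thus have equal norms, and $\|(I-P_t)C^\pm P_t\|_{\rm HS}^2\le\frac12\|C^\pm\|_{\rm HS}^2$. By the triangle inequality,
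$$\sqrt{\psi''(t)}\le\|u\cosh(tu/2)\|_{L^2(J)}+\|u\sinh(tu/2)\|_{L^2(J)}.$$
Using $|u|\le b$ and $W=\sigma^2$, we get $\psi''(t)\le\sigma^2e^{b|t|}$. Using $(x+y)^2\le2x^2+2y^2$ instead, we get $\psi''(t)\le2\int u^2\cosh(tu)\,dJ$.

Integrating twice from $0$ proves both bounds. The last assertion follows from $e^x-1-x\le x^2/(2(1-x/3))$ on $[0,3)$, as in the proof of Theorem 1. $\square$

### 5.4. Proof of Theorem 4

We use Gaussian smoothing and the variational formula for relative entropy, following Catoni and Giulini [4]; see also [18]. We may assume $\Sigma\ne0$. Put $Y=\bar\Lambda(\Phi)$ and $g_\theta=\langle\theta,\Phi\rangle$. Fix $\lambda,s>0$, and let $\mathcal N_w$ be the Gaussian law on $\mathbb R^p$ with mean $w$ and covariance $s^2I$.

The variable $\int e^{\langle\theta,Y\rangle-\Psi(g_\theta)}d\mathcal N_0(\theta)$ has mean one, so it is at most $e^t$ with probability at least $1-e^{-t}$. The relative entropy of $\mathcal N_w$ with respect to $\mathcal N_0$ is $|w|^2/2s^2$. On that event, Jensen's inequality under each $\mathcal N_w$ with $|w|=\lambda$ gives
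$$\lambda|Y|\le\sup_{|w|=\lambda}\int\Psi(g_\theta)\,d\mathcal N_w(\theta)+\frac{\lambda^2}{2s^2}+t.\tag{5.4}$$

*Hermitian kernels.* Let $b=b(\Phi)$, and suppose that $\lambda b\le1$ and $sb\le1$. For $|u|\le b$,
$$\int\cosh\langle\theta,u\rangle\,d\mathcal N_w=e^{s^2|u|^2/2}\cosh\langle w,u\rangle\le1+\langle w,u\rangle^2+s^2|u|^2.$$
Here we used $\cosh x\le e^{x^2/2}$, and $e^{x/2}\le1+x$ on $[0,2]$. Since $\Sigma=\int\nabla\Phi\,\nabla\Phi^\top dJ$, the second bound of Theorem 3 shows that the supremum in (5.4) is at most $2\lambda^2\|\Sigma\|_{\rm op}+2s^2\operatorname{Tr}\Sigma$. The claim follows from the admissible choice
$$\lambda^{-1}=\sqrt{2\|\Sigma\|_{\rm op}/t}+b,\qquad s^2=\frac{\lambda}{2\sqrt{\operatorname{Tr}\Sigma}+b}.$$

*Arbitrary kernels.* Let $\tau=1/(400\kappa\Gamma)$. If $\|g\|_\infty\le2\tau$, apply Theorem 1 with $v=\sigma^2(g)+1$. By (2.3) we have $\beta\le1/2$, so
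$$\Psi(g)\le\sigma^2(g)+1.\tag{5.5}$$
Let $\nu$ be the intensity measure of $\mathcal S$, so that $\int g\,d\nu=\operatorname{Tr}(gK)$. Define
$$d\omega(x)=d\nu(x)+\Big(r(x)+\tfrac12\int\big(|K(x,y)|^2+|K(y,x)|^2\big)d\mu(y)\Big)d\mu(x).$$
Its mass is at most $4\kappa\|K\|_*\le e^{\Gamma-6}$. For every bounded real $g$,
$$\sigma^2(g)\le W(g)\le2\int g^2d\omega,\qquad\Psi(g)\le\int_{\{g\ne0\}}e^{2|g|}d\omega.\tag{5.6}$$
The last inequality is (5.1) with $E=(e^g-1)K$, since both $e^g-1-g$ and $(e^g-1)^2$ are at most $e^{2|g|}$.

Write $g=g_1+g_2$ with $g_1=g1_{\{|g|\le\tau\}}$. By convexity, $\Psi(g)\le\frac12\Psi(2g_1)+\frac12\Psi(2g_2)$. Apply (5.5) to the first term and (5.6) to the second. Since $\sigma^2(g_1)\le2\sigma^2(g)+2\sigma^2(g_2)$ and $8x^2\le e^{4|x|}$, we obtain
$$\Psi(g)\le4\sigma^2(g)+\tfrac12+\tfrac32\int_{\{|g|>\tau\}}e^{4|g|}d\omega.\tag{5.7}$$

Put $\gamma=2\|\Phi\|_\infty/\tau$, and suppose that $\lambda\le1/\gamma$ and $s^2\le1/(4\Gamma\gamma^2)$. Under $\mathcal N_w$, each $g_\theta(x)$ is Gaussian, with mean at most $\tau/2$ in absolute value and variance at most $\tau^2/(16\Gamma)$. So $|g_\theta(x)|>\tau$ has probability at most $2e^{-2\Gamma}$, and $e^{8|g_\theta(x)|}$ has mean at most $3$.

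By Cauchy–Schwarz, the last term of (5.7) has mean at most $\frac32\sqrt6\,e^{-6}<\frac12$. The supremum in (5.4) is therefore at most $4\lambda^2\|\Sigma\|_{\rm op}+4s^2\operatorname{Tr}\Sigma+1$. The admissible choice
$$\lambda^{-1}=2\sqrt{\frac{\|\Sigma\|_{\rm op}}{t+1}}+\gamma,\qquad s^2=\frac{\lambda}{2\sqrt{\operatorname{Tr}\Sigma}+4\Gamma\gamma}$$
gives
$$|Y|\le3\sqrt{\operatorname{Tr}\Sigma}+4\sqrt{\|\Sigma\|_{\rm op}(t+1)}+\gamma(t+1+2\Gamma).$$
This implies the claim, because $\|\Sigma\|_{\rm op}\le\operatorname{Tr}\Sigma$ and $\gamma=800\kappa\Gamma\|\Phi\|_\infty$. $\square$

### 5.5. Proof of Theorem 5

The reduction to a net is that of [2]. Put $\Delta(f)=\bar\Lambda(\varphi_f)$, which is linear in $f$. By (A.4), failure implies $\sup_{\mathcal F}|\Delta|\ge c\varepsilon$.

Let $\mathcal B$ be the closed absolutely convex hull of $\mathcal F$. Since $\sigma$, $\sqrt W$ and $b$ are seminorms, the bounds $V$, $W_{\mathcal F}$ and $b_{\mathcal F}$ remain valid on $\mathcal B$. By Theorem 1 or Theorem 3, every $f\in\mathcal B$ satisfies
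$$\mathbb P\big(|\Delta(f)|\ge c\varepsilon/2\big)\le2\exp\Big(-\frac{c^2\varepsilon^2}{8V+4\beta c\varepsilon}\Big).\tag{5.8}$$

*Assuming (A.1).* The set $\mathcal B$ is the unit ball of a norm on the span of $\mathcal F$. It contains a $\frac12$-net $\mathcal N$ for this norm with at most $5^D\le e^{2D}$ points. By linearity,
$$\sup_{\mathcal B}|\Delta|\le\max_{\mathcal N}|\Delta|+\tfrac12\sup_{\mathcal B}|\Delta|.$$
So failure implies $\max_{\mathcal N}|\Delta|\ge c\varepsilon/2$, and we sum (5.8) over $\mathcal N$.

*Assuming (A.2) and (A.3).* On the event $L_{\mathcal S}(1)\le Bn$, the map $\theta\mapsto\Delta(f_\theta)$ is $(B+1)\ell$-Lipschitz. Put $\zeta=c\varepsilon/(2(B+1)\ell)$. The set $\Theta$ contains a $\zeta$-net with at most $(1+2R_\Theta/\zeta)^D$ points. On that event, failure implies $|\Delta(f_\theta)|\ge c\varepsilon/2$ at a point of the net, and we again sum (5.8). $\square$

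### 5.6. Proof of Theorem 6

Here $R=0$, $K(x,x)=m/n$ and $\varphi_f=f/m$. Since $\|K\|_{\rm HS}^2\le\kappa^2m$, we may take
$$b_{\mathcal F}=\frac\eta m,\qquad V=W_{\mathcal F}=\frac{\kappa^2\eta^2}{2m},\qquad\beta=\frac{300\kappa\eta}m.$$
If $c\varepsilon\le\eta$, then $8V+4\beta c\varepsilon\le1204\,\kappa^2\eta^2/m$, and Theorem 5 gives the result.

It remains to show that $\mathrm{Fail}(\varepsilon)=0$ when $c\varepsilon>\eta$. Since $b(1)=0$, we have $|\mathcal S|=m$ almost surely. Factor $K=AB^\top$ with $A,B\in\mathbb C^{n\times m}$. Then $\mathbb P(\mathcal S=T)=\det A_T\det B_T$, where the subscript selects rows.

If $T$ and $T'$ both have positive probability, then $\det K_{T,T'}=\det A_T\det B_{T'}\ne0$. So there is a bijection $\pi:T\to T'$ with $K(x,\pi(x))\ne0$ for all $x\in T$. Each point moves by at most $\eta$, so the values of $\Lambda(\varphi_f)$ on $T$ and $T'$ differ by at most $\eta$. Hence $\sup_{\mathcal F}|\Delta|\le\eta<c\varepsilon$ almost surely. $\square$
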